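\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Non-smoothness Is Not Inexactness for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-smoothness Is Not Inexactness}
\institute{}
\maketitle

\begin{abstract}
The Mirror Prox method of Stonyakin, Vorontsova and Alkousa applies to monotone operators with $\|g(x)-g(y)\|\leqslant L\|x-y\|+\delta$, where $\delta$ accounts either for an oracle error or for non-smoothness. We ask whether the second interpretation reduces to the first: is every such operator within $O(\delta)$ of a monotone $O(L)$-Lipschitz operator? This holds for subgradients of convex functions. We prove that it fails for convex--concave saddle point problems. On a Euclidean ball of radius $R$ and unrestricted dimension, the worst-case distance to monotone $K$-Lipschitz operators, $K\geqslant 2L$, has the exact order $\delta+L^2R/K$. Thus it does not tend to zero with $\delta$, and the Yosida regularization is optimal. In dimension $n$, for $K=2L$ and large $R$, the distance lies between $\delta e^{c\sqrt{\ln n}}$ and $\delta\sqrt n$, up to constant factors.
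\end{abstract}

\section{Introduction}

A common way to handle a non-smooth problem is to regard it as a smooth problem with an inexact oracle \cite{DGN}. This idea underlies the universal gradient method \cite{Nesterov} and the universal version \cite{GMP} of Nemirovski's Mirror Prox method \cite{Nemirovski} for variational inequalities (VI).

F.\,S.\,Stonyakin, E.\,A.\,Vorontsova and M.\,S.\,Alkousa \cite{SVA} designed a Mirror Prox method for monotone operators satisfying
\begin{equation}\label{eq:SVA}
\langle g(y)-g(x),y-z\rangle\leqslant LV(y,x)+LV(y,z)+\delta\|y-z\|\quad\forall x,y,z\in Q,
\end{equation}
where $V$ is a Bregman divergence. They give two sources of this condition. In their Example~1, $g$ is a Lipschitz-continuous operator computed with a bounded error. In their Example~2, $g$ is computed exactly but has small jumps. We study whether the first example already covers everything: is a monotone operator with \eqref{eq:SVA} always a slightly perturbed \emph{monotone} Lipschitz-continuous operator?

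Without monotonicity, the answer is positive by Kirszbraun's theorem \cite{Kirszbraun}. For subgradients it is positive by the regularization technique of \cite{LL,ALM}. Counterexamples for maps between Banach spaces, with no monotonicity involved, were given by A.\,Naor \cite{Naor}. The closest negative result in Euclidean spaces known to us is due to Ryu, Taylor, Bergeling and Giselsson \cite[Proposition~3]{RTBG}, who found monotone Lipschitz data at three points of the plane with no monotone Lipschitz extension; see also \cite{KGK} on interpolation by convex--concave functions. These works concern exact interpolation on finite sets. Our operator is defined everywhere and only has to be approximated. In any fixed dimension convolution does this with error $O(\delta)$, so an obstruction must be high-dimensional.

The results of the paper are the following.

- The worst-case distance, on a ball of radius $R$, from a monotone operator with \eqref{eq:SVA} to the monotone $K$-Lipschitz operators has the order $\delta+L^2R/K$. The lower bound holds already for saddle point problems.

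- In dimension $n$ the worst-case ratio of this distance to $\delta$ grows faster than every power of $\ln n$.

- In Hilbert space there is a monotone operator with \eqref{eq:SVA} which is not a bounded perturbation of any monotone Lipschitz-continuous operator.

- For monotone H\"older-continuous operators with exponent $\nu>1/2$, preserving monotonicity makes the rate of Lipschitz approximation strictly worse.

Our construction borrows three ideas. Recording a walk by the set of edges traversed an odd number of times comes from the embeddings of graphs of large girth in \cite{AGS,Ostrovskii}. Reducing the size of such an object by Reed--Muller codes comes from \cite{BGHMRS}. The use of reversible Markov chains in Lipschitz extension problems goes back to \cite{Ball}.

\section{Setting of the Problem and Three Examples}

All spaces below are Euclidean, and $B_R$ is the closed ball of radius $R$ centered at zero. Let $Q=\R^n$ and $V(x,y)=\frac12\|x-y\|^2$. Maximization over $z$ shows that \eqref{eq:SVA} is equivalent to
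\begin{equation}\label{eq:coarse}
\|g(x)-g(y)\|\leqslant L\|x-y\|+\delta\quad\forall x,y.
\end{equation}
For $L,\delta>0$, let $\mathcal M_n(L,\delta)$ be the class of continuous operators $g:\R^n\to\R^n$ which satisfy \eqref{eq:coarse} and are monotone, i.e. $\langle g(x)-g(y),x-y\rangle\geqslant0$ for all $x,y$. The \emph{saddle operator} of a continuously differentiable convex--concave function $F(\xi;\eta)$ is $(\nabla_\xi F,-\nabla_\eta F)$. It is monotone.

\begin{definition}
Put
$$
\rho(g;K,R)=\inf_h\,\sup_{x\in B_R}\|g(x)-h(x)\|,
$$
where $h$ runs over the monotone $K$-Lipschitz operators defined on $B_R$. Let $\rho_n=\rho_n(L,\delta;K,R)$ be the supremum of $\rho(g;K,R)$ over $g\in\mathcal M_n(L,\delta)$.
\end{definition}

The following standard examples suggest that $\rho_n=O(\delta)$ for $K\geqslant2L$.

\begin{example}[inexact oracle, \cite{SVA}]\label{ex:noise}
If $h$ is $L$-Lipschitz and $\|g-h\|\leqslant\delta/2$ everywhere, then $g$ satisfies \eqref{eq:coarse}.
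\end{example}

\begin{example}[no monotonicity]\label{ex:kirsz}
Let $g$ satisfy \eqref{eq:coarse} on any subset of $\R^n$. On a maximal $(\delta/L)$-separated subset of its domain, $g$ is $2L$-Lipschitz. By Kirszbraun's theorem this restriction has a $2L$-Lipschitz extension $h$. Comparing with a point of the subset at distance at most $\delta/L$, we get $\|g-h\|\leqslant4\delta$.
\end{example}

\begin{example}[subgradients]\label{ex:convex}
Let $f:\R^n\to\R$ be convex, and let $g(x)\in\partial f(x)$ satisfy \eqref{eq:coarse}. Integration along a segment gives
$$
f(y)\leqslant P_x(y):=f(x)+\langle g(x),y-x\rangle+L\|y-x\|^2+\frac{\delta^2}{2L}.
$$
As in \cite{ALM}, take the closed convex envelope $\tilde f$ of $\inf_xP_x$. Its conjugate $\sup_xP_x^*$ is $\frac1{2L}$-strongly convex, so $h=\nabla\tilde f$ is monotone and $2L$-Lipschitz. Since $f\leqslant\tilde f\leqslant P_x$, we have $f(x)+\langle h(x),y-x\rangle\leqslant P_x(y)$. The choice $y=x+(h(x)-g(x))/(2L)$ yields $\|h(x)-g(x)\|\leqslant\sqrt2\,\delta$.
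\end{example}

\section{Distance to Monotone Lipschitz-Continuous Operators}

Saddle operators behave differently. The following statement is proved in Sects.~\ref{sec:graph} and~\ref{sec:saddle}. Its point is that the lower bound does not depend on $m$.

\begin{theorem}\label{th:example}
There are absolute constants $A\geqslant256$ and $C_1$ with the following property. Let $\Lambda\geqslant1$, and let $d$ be an integer with $m:=2^d\geqslant90A\Lambda$. Then there is a saddle operator $g$ on a space of dimension at most $e^{C_1d^2}$ such that
\begin{equation}\label{eq:modulus}
\|g(x)-g(x')\|\leqslant\min\Big\{10\|x-x'\|+\frac{15}{\sqrt m},\;20\Lambda\|x-x'\|\Big\}\quad\forall x,x',
\end{equation}
\begin{equation}\label{eq:far}
\rho(g;\Lambda,3A)\geqslant\frac1{216A\Lambda}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that for all $n\geqslant1$, $L,\delta,R>0$ and $K\geqslant2L$
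\begin{equation}\label{eq:main}
c\Big(\delta+\frac LK\min\big\{LR,\,\delta e^{c\sqrt{\ln n}}\big\}\Big)\leqslant\rho_n\leqslant3\delta+\frac{2L}K\min\big\{LR,\,\delta\sqrt n\big\}.
\end{equation}
The lower bound holds already for saddle operators. In particular,
$$
\sup_n\rho_n=\Theta\Big(\delta+\frac{L^2R}K\Big).
$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} Subtracting a constant, assume that $g(0)=0$. The operator $g$ is maximal monotone. Its Yosida regularization $h$ with parameter $1/K$ is monotone, is $K$-Lipschitz and satisfies $h(x)=g(x-h(x)/K)$ \cite[Chap.~23]{BC}. For $x\in B_R$,
$$
\|h(x)-g(x)\|\leqslant\frac LK\|h(x)\|+\delta\leqslant\frac LK\big(\|h(x)-g(x)\|+LR+\delta\big)+\delta.
$$
Since $L/K\leqslant1/2$, this gives $\|h(x)-g(x)\|\leqslant3\delta+2L^2R/K$.

Next, let $h(x)=\E g(x+\sigma Z)$, where $Z$ is a standard Gaussian vector and $\sigma=2\delta/K$. This operator is monotone, and $\|h-g\|\leqslant\delta+L\sigma\sqrt n$. For a unit vector $u$ and $\zeta=\langle Z,u\rangle$, independence of $\zeta$ and $Z-\zeta u$ gives
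$$
\partial_uh(x)=\sigma^{-1}\E\big[\zeta\big(g(x+\sigma Z)-g(x+\sigma Z-\sigma\zeta u)\big)\big].
$$
Hence $\|\partial_uh\|\leqslant L+\delta/\sigma\leqslant K$.

\emph{Lower bound.} Consider $g(x)=(\psi(x_1),0,\dots,0)$, where $\psi$ increases continuously from $0$ to $\delta$ on a short interval $[0,\eta]$ and is constant on either side. Then $2\rho(g;K,R)\geqslant\delta-K\eta$. Thus $\rho_n\geqslant\delta/2$.

Put $\Lambda=10K/L$, $d=\lfloor\sqrt{(\ln n)/C_1}\rfloor$ and $m=2^d$. It remains to show that $\rho_n$ is at least an absolute multiple of $\frac LK\min\{LR,\delta\sqrt m\}$. If $m<90A\Lambda$, this quantity is at most $900A\delta$, and we are done. Otherwise take $g$ from Theorem~\ref{th:example} and put
$$
g^\alpha(x)=\frac{L\alpha}{10}\,g\Big(\frac x\alpha\Big),\qquad\alpha=\min\Big\{\frac R{3A},\frac{2\delta\sqrt m}{3L}\Big\}.
$$
By \eqref{eq:modulus}, $g^\alpha$ satisfies \eqref{eq:coarse}. By \eqref{eq:far},
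$$
\rho(g^\alpha;K,R)\geqslant\frac{L\alpha}{10}\cdot\frac1{216A\Lambda}=\frac{L^2\alpha}{21600AK}.
$$
Finally, add dummy variables to reach dimension $n$. This does not decrease $\rho$, because restricting $h$ to a subspace and projecting its values onto that subspace preserves monotonicity and the Lipschitz bound. \qed
\end{proof}

\begin{corollary}\label{cor:hilbert}
For all $L,\delta>0$ there is a continuous monotone operator $g$ on $\ell_2$ which satisfies \eqref{eq:coarse} and has $\rho(g;K,R)\geqslant cL^2R/(8K)$ for all $K\geqslant2L$ and $R>0$. In particular, $g-h$ is unbounded for every monotone Lipschitz-continuous $h$.
\end{corollary}

\begin{proof}
Enumerate by $j\geqslant1$ all pairs $(K_j,R_j)$ in which $K_j/L\geqslant2$ and $R_j$ are integer powers of two. Choose $g_j\in\mathcal M_{n_j}(L,2^{-j}\delta)$ with $g_j(0)=0$ and $\rho(g_j;K_j,R_j)\geqslant cL^2R_j/(2K_j)$. Let $g$ be the orthogonal direct sum of the $g_j$. By the triangle inequality in $\ell_2$, the sum over $j>J$ satisfies \eqref{eq:coarse} with $2^{-J}\delta$ in place of $\delta$. Hence $g$ is well defined, is continuous and satisfies \eqref{eq:coarse}. Given $K$ and $R$, restrict and project $h$ to a summand with $K\leqslant K_j\leqslant2K$ and $R/2\leqslant R_j\leqslant R$. \qed
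\end{proof}

\begin{corollary}\label{cor:holder}
There is an absolute constant $c'>0$ such that for every $\nu\in(0,1)$ and $K\geqslant1$ some saddle operator $\hat g$ satisfies $\|\hat g(x)-\hat g(y)\|\leqslant\|x-y\|^\nu$ on $B_1$ and $\rho(\hat g;K,1)\geqslant c'/K$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:example} with $\Lambda=21K$. At distance $r$, the right side of \eqref{eq:modulus} is at most $10r+(20\Lambda r)^\nu(15/\sqrt m)^{1-\nu}$. For large $m$ this is at most $10r+r^\nu$. Take $\hat g(x)=g(3Ax)/(63A)$. \qed
\end{proof}

\begin{remark}
Since $r^\nu\leqslant Lr+L^{-\nu/(1-\nu)}$, Example~\ref{ex:kirsz} approximates $\hat g$ by a $K$-Lipschitz operator with error $O(K^{-\nu/(1-\nu)})$. By Corollary~\ref{cor:holder}, monotone approximations cannot have this rate when $\nu>1/2$.
\end{remark}

\begin{remark}
For $N$ iterations of Mirror Prox on $B_R$ with step $1/L$, the analysis in \cite{SVA} gives an accuracy estimate of order $LR^2/N+\delta R$. If $g$ is instead treated as a monotone $K$-Lipschitz operator with oracle error $\eta$, the corresponding estimate is $KR^2/N+\eta R$. For the operator of Corollary~\ref{cor:hilbert}, the latter is $\Omega(LR^2/\sqrt N)$ for every such representation, however small $\delta$ is. So passing through Example~\ref{ex:noise} loses the whole gain from $1/\sqrt N$ to $1/N$ that \eqref{eq:SVA} provides.
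\end{remark}

\section{Auxiliary Construction: Sparse Sets of Edges in a Graph of Large Girth}\label{sec:graph}

Let $d\geqslant4$, $m=2^d$ and $\theta=1/m$. For sets, $+$ denotes the symmetric difference. For a set $\omega$ of edges of a graph, $\partial\omega$ is the set of vertices of odd degree in $\omega$.

Given a list $U_1,\dots,U_{n_0}$ of sets of edges, let $H=\R^{n_0}$ with the inner product $\langle p,q\rangle=\frac1{n_0}\sum_ip(i)q(i)$. Vectors of $H$ are multiplied coordinatewise, and $\one$ is the vector of ones. For an edge $e$, a set of edges $\omega$ and a real function $\phi$ on the edges, define the following vectors of $H$:
$$
b_e(i)=|\{e\}\cap U_i|-\theta,\qquad b(\phi)=\sum_e\phi_eb_e,\qquad\chi_\omega(i)=(-1)^{|\omega\cap U_i|}.
$$
Note that $\chi_{\omega+\omega'}=\chi_\omega\chi_{\omega'}$ and that multiplication by $\chi_\omega$ is an isometry. We write $\chi_e=\chi_{\{e\}}$. The usual norms of $\phi$ are denoted by $|\phi|_1$ and $|\phi|_2$, and $1_\omega$ is the indicator of $\omega$.

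\begin{lemma}\label{lem:graph}
There is an absolute constant $c_0\in(0,1/8]$ such that the following objects exist for each $d\geqslant4$. The first is a finite $(m+1)$-regular bipartite graph with no cycles of length at most $2m$, whose edge set $E$ is split into a perfect matching $E_0$ (red edges) and its complement $E_1$ (black edges). The second is a list $U_1,\dots,U_{n_0}\subset E$ with $\ln n_0=O(d^2)$ such that:
\begin{itemize}
\item[(a)] $|\langle b_e,\one\rangle|\leqslant\theta^3$ and $|\langle b_e,b_{e'}\rangle|\leqslant\theta^3$ for all $e\neq e'$;
\item[(b)] if $\partial\omega=\{v\}+\{v'\}$ and $\langle\chi_{\omega\cap E_1},\one\rangle>1-c_0$, then there is a path $\pi$ from $v$ to $v'$, possibly empty, with at most $m/2$ edges and with $\chi_{\omega\cap E_i}=\chi_{\pi\cap E_i}$ for $i=0,1$.
\end{itemize}
\end{lemma}

We need two facts about Reed--Muller codes. For subsets of an affine space of dimension $r>d$ over $\F_2$, write $Y\equiv Y'$ if every polynomial of degree at most $d$ has equal sums over $Y$ and $Y'$. This relation respects symmetric differences and affine bijections, and it has at most $2^{(r+1)^d}$ classes. Let $\wt(Y)$ be the least size of a set in the class of $Y$.
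\begin{itemize}
\item[(R1)] $Y\equiv\varnothing$ if and only if the indicator of $Y$ has degree at most $r-d-1$. A nonempty set of this kind has at least $2^{d+1}=2m$ points \cite[Chap.~13]{MS}.
\item[(R2)] There is an absolute constant $\epsilon_1>0$ such that a uniformly random affine subspace of codimension $d$ meets $Y$ in an odd number of points with probability at least $\min\{\wt(Y)/(2m),\epsilon_1\}$. This is \cite[Theorem~1]{BKSSZ} for the degree $r-d-1$.
\end{itemize}

\begin{proof}[of Lemma~\ref{lem:graph}]
\emph{The graph.} Let $f_0,\dots,f_m$ be the standard basis of $\F_2^{m+1}$. Define matrices $D_j$ by $D_jf_j=0$ and $D_jf_i=f_j$ for $i\ne j$. Let $\mathcal G$ be the group of $(m+1)\times(m+1)$ matrices over $\F_2[X]/(X^{2m+1})$ that are congruent to $I$ modulo $X$. Since $D_j^2=0$, the elements $G_j=I+XD_j$ are involutions. Join each $v\in\mathcal G$ to $vG_j$ by an edge of type $j$, for $j=0,\dots,m$. The edges of type $0$ are red.

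If $1\leqslant k\leqslant2m$ and consecutive indices differ, then the coefficient of $X^k$ in $G_{j_1}\cdots G_{j_k}$ is $D_{j_1}\cdots D_{j_k}$. It is nonzero, because it maps $f_i$ to $f_{j_1}$ for $i\neq j_k$. So the graph is simple and has no cycles of length at most $2m$.

The $D_j$ are linearly independent, so some linear functional equals $1$ on all of them. Its value on the coefficient of $X$ splits $\mathcal G$ into two affine spaces $W,W'$ over $\F_2$, of dimension $r=2m(m+1)^2-1$. Each map $v\mapsto vG_j$ is an affine bijection between them, and the graph is bipartite. We describe $\omega\subset E$ by the sets $\omega_j\subset W$ of endpoints of its edges of type $j$. Then
\begin{equation}\label{eq:boundary}
\partial\omega\cap W=\sum_{j=0}^m\omega_j,\qquad\partial\omega\cap W'=\sum_{j=0}^m\omega_jG_j.
\end{equation}

\emph{The list.} Choose independent uniformly random affine functions $l_{j,k}:W\to\F_2$, $0\leqslant j\leqslant m$, $1\leqslant k\leqslant d$. Include the edge of type $j$ at $v\in W$ in a random set $U$ when $\prod_kl_{j,k}(v)=1$. The events $e\in U$ have probability $\theta$ and are pairwise independent.

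The parity $\sum_{v\in\omega_j}\prod_kl_{j,k}(v)$ depends only on the class of $\omega_j$. Let $P_j$ be the probability that it is $1$. The parity is linear in $l_{j,1}$, so $P_j\leqslant1/2$. With probability at least $1-2^{d-r}\geqslant1/2$, the linear parts of $l_{j,1},\dots,l_{j,d}$ are linearly independent. Conditionally on this, their product is the indicator of a uniformly random affine subspace of codimension $d$. By (R2), $2P_j\geqslant\min\{\wt(\omega_j)/(2m),\epsilon_1\}$.

Call $\omega$ \emph{heavy} if $\sum_{j\geqslant1}\wt(\omega_j)>m/8$. For heavy $\omega$,
$$
\E(-1)^{|\omega\cap E_1\cap U|}=\prod_{j\geqslant1}(1-2P_j)\leqslant e^{-\min\{1/16,\,\epsilon_1\}}=:1-2c_0.
$$
Let $U_1,\dots,U_{n_0}$ be independent copies of $U$. We require (a), and also $\langle\chi_{\omega\cap E_1},\one\rangle\leqslant1-c_0$ for all heavy $\omega$. These are at most $|E|^2+2^{m(r+1)^d}$ distinct conditions. By Hoeffding's inequality, each fails with probability at most $2\exp(-n_0\min\{\theta^3,c_0\}^2/2)$. So all of them hold for some list with $n_0=O(m^7(r+1)^d)$, and then $\ln n_0=O(d^2)$.

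\emph{Property (b).} A set $\omega$ as in (b) is not heavy. Choose $\pi_j\equiv\omega_j$ for $j\geqslant1$ with $\sum_{j\geqslant1}|\pi_j|\leqslant m/8$, and let $\pi'$ be the corresponding set of black edges. The set $Y=\partial\pi'+\{v\}+\{v'\}=\partial\pi'+\partial\omega$ has at most $m/4+2$ points. By \eqref{eq:boundary},
$$
Y\cap W\equiv\omega_0,\qquad Y\cap W'\equiv\omega_0G_0.
$$
Thus $Y\cap W\equiv(Y\cap W')G_0$, and by (R1) these two sets coincide. Add to $\pi'$ the red edges given by $\pi_0=Y\cap W$, whose boundary is $Y$. The resulting set $\pi$ has $\partial\pi=\{v\}+\{v'\}$ and $|\pi|\leqslant m/4+1\leqslant m/2$. It contains no cycle, so it is a path from $v$ to $v'$. Since $\pi_j\equiv\omega_j$ for all $j$, property (b) follows. \qed
\end{proof}

Below we use only the statement of Lemma~\ref{lem:graph}. Since $\one-\chi_e=2\theta\one+2b_e$, the numbers $\kappa_e=1-\langle\chi_e,\one\rangle$ satisfy
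\begin{equation}\label{eq:kappa}
\kappa_e\geqslant\tfrac32\theta,\qquad\kappa_e^2\leqslant5\theta^2.
\end{equation}
The identity $b_e^2=(1-2\theta)b_e+\theta(1-\theta)\one$ and (a) give
\begin{equation}\label{eq:gram}
\big|\,\|b(\phi)\|^2-\theta(1-\theta)|\phi|_2^2\,\big|\leqslant\theta^3|\phi|_1^2.
\end{equation}
In particular, for any $m$ distinct edges,
\begin{equation}\label{eq:drift}
\Big\|\frac1m\sum_{i=1}^m(\one-\chi_{e_i})\Big\|\leqslant2\theta+2\sqrt{\theta^2(1-\theta)+\theta^3}=4\theta.
\end{equation}

\begin{lemma}\label{lem:local}
If $\omega\subset E$ has $k\leqslant m/2$ edges, then
$$
1-\langle\chi_\omega,\one\rangle\geqslant k\theta/2,\qquad\|\chi_\omega-\one+2b(1_\omega)\|\leqslant5k\theta.
$$
\end{lemma}

\begin{proof}
Let $J=|\omega\cap U_i|$ for a uniformly random index $i$. By (a),
$$
\E J\geqslant k\theta(1-\theta^2),\qquad\E J(J-1)\leqslant k^2(\theta^2+\theta^3+2\theta^4)\leqslant\tfrac98k^2\theta^2.
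$$
The first estimate follows from $1-(-1)^J\geqslant2J-2J(J-1)$ and $k\theta\leqslant1/2$. The vector in the second estimate has coordinates $((-1)^J-1+2J)-2k\theta$. Since $((-1)^J-1+2J)^2\leqslant8J(J-1)$, its norm is at most $3k\theta+2k\theta$. \qed
\end{proof}

For a vertex $v$, let $\Phi_v$ be the convex hull of the indicators of all paths from $v$ with at most $m/2$ edges, including the empty path. Write $\phi^0=\phi1_{E_0}$ and $\phi^1=\phi1_{E_1}$. The next lemma says that on $\Phi_v$ the black part almost determines the red part.

\begin{lemma}\label{lem:thin}
If $\phi\in\Phi_v-\Phi_v$, then $2\|b(\phi^0)\|\leqslant2\|b(\phi^1)\|+5\sqrt\theta$.
\end{lemma}

\begin{proof}
The paths in question form a tree rooted at $v$. Let $T_e$ be the set of its vertices below the edge $e$. There is a difference $\sigma$ of two probability measures on the vertices such that $\phi_e=\sigma(T_e)$ for all edges of the tree.

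The red edge at the root has $|\phi_e|\leqslant1$. Every other red edge $e$ has a black parent edge $e^*$, and different red edges have different parents. Moreover,
$$
\phi_e^2\leqslant\phi_{e^*}^2+2\,|\sigma|(T_e)\,|\sigma|(T_{e^*}\setminus T_e).
$$
If $u\in T_e$ and $u'\in T_{e^*}\setminus T_e$, then the last common ancestor of $u$ and $u'$ is the upper endpoint of $e$, which determines the red edge $e$. So each unordered pair $\{u,u'\}$ occurs at most once, and the last terms sum to at most $(\sum_u|\sigma(u)|)^2\leqslant4$. Thus $|\phi^0|_2^2\leqslant|\phi^1|_2^2+5$. Since $|\phi|_1\leqslant m$, inequality \eqref{eq:gram} gives
$$
\|b(\phi^0)\|^2\leqslant\|b(\phi^1)\|^2+5\theta+\theta^3m^2=\|b(\phi^1)\|^2+6\theta.
$$
It remains to take square roots. \qed
\end{proof}

\section{Saddle Point Problem with Non-removable Non-smoothness}\label{sec:saddle}

In this section we prove Theorem~\ref{th:example}. We prescribe an operator at the states of a walk on the graph. A red step moves the point very little but changes the value noticeably, while along a black step the monotonicity inequality is almost an equality. Lemma~\ref{lem:thin} lets us extend these data to the whole space with \eqref{eq:modulus}. Averaging over the states then shows that the changes along the red steps cannot be removed cheaply.

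Put $A=4/c_0^2\geqslant256$ and $\tau=1/(9\Lambda)$. The assumption on $m$ means that
\begin{equation}\label{eq:theta}
\theta\leqslant\frac{\tau}{10A}.
\end{equation}

Fix a vertex $v_0$. A \emph{state} is a set $s\subset E$ such that $\partial s=\{v_0\}+\{v(s)\}$ for some vertex $v(s)$, which is then unique. If $e$ is an edge at $v(s)$, then $s+\{e\}$ is a state whose vertex is the other endpoint of $e$. So each state has $m$ black neighbors and one red neighbor $\bar s=s+\{e(s)\}$, where $e(s)$ is the red edge at $v(s)$. Both neighbor relations are symmetric.

Let $T=H\oplus(H\otimes H)$, and define
$$
p_s=\chi_{s\cap E_1},\qquad q_s=\chi_{s\cap E_0},\qquad w_s=q_s-q_{\bar s}=q_s(\one-\chi_{e(s)}),
$$
$$
t_s=(p_s,\,p_s\otimes p_s),\qquad a_s=A(2p_s,\,-p_s\otimes p_s),\qquad z_s=\tau(q_s+w_s).
$$
A red step preserves $p_s,t_s,a_s$, and a black step preserves $q_s$. For any states $s,s'$,
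\begin{equation}\label{eq:a}
\langle a_s,t_{s'}-t_s\rangle=-A\big(1-\langle p_s,p_{s'}\rangle\big)^2,
\end{equation}
\begin{equation}\label{eq:w}
\langle w_s,q_{s'}-q_s\rangle=\langle\one-\chi_{e(s)},\,q_sq_{s'}-\one\rangle\leqslant0,\qquad\|w_s\|^2=2\kappa_{e(s)}\geqslant3\theta.
\end{equation}

Let $C_s\subset T\oplus H$ consist of the points $(t,y)$ such that, for some $\phi\in\Phi_{v(s)}$, the first component of $t$ is $p_s(\one-2b(\phi^1))$ and $y=q_s(\one-2b(\phi^0))$. The second component of $t$ is arbitrary. This set is closed and convex, and it contains $(t_s,q_s)$. By Lemma~\ref{lem:thin},
\begin{equation}\label{eq:thin}
\|y-y'\|\leqslant\|t-t'\|+5\sqrt\theta\quad\forall(t,y),(t',y')\in C_s.
\end{equation}
Define the convex functions
$$
\Omega_s(t,y)=\langle a_s,t-t_s\rangle+\tau\langle w_s,y-q_s\rangle+\tfrac12\dist^2\big((t,y),C_s\big),
$$
$$
\Omega(t,y)=\frac\tau2\|y\|^2+\max_s\Omega_s(t,y).
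$$

\begin{lemma}\label{lem:subgrad}
For every state $s$ we have $(a_s,z_s)\in\partial\Omega(t_s,q_s)$.
\end{lemma}

\begin{proof}
At $(t_s,q_s)$ the function $\Omega_s$ has value $0$ and gradient $(a_s,\tau w_s)$. So it suffices to prove that $\Omega_s(t_{s'},q_{s'})\leqslant0$ for all $s,s'$. The first two terms of this value are nonpositive by \eqref{eq:a} and \eqref{eq:w}. Denote the third term by $D$.

If $1-\langle p_s,p_{s'}\rangle\geqslant c_0$, then the choice $\phi=0$ gives $D\leqslant4=Ac_0^2$, and the first term compensates for $D$.

Otherwise apply Lemma~\ref{lem:graph}(b) to $\omega=s+s'$. It gives a path $\pi$ from $v(s)$, with $k_1$ black and $k_0\leqslant k_1+1$ red edges, such that $p_{s'}=p_s\chi_{\pi\cap E_1}$ and $q_{s'}=q_s\chi_{\pi\cap E_0}$. By Lemma~\ref{lem:local} and the choice $\phi=1_\pi$,
$$
D\leqslant\tfrac{25}2\theta^2(k_0^2+k_1^2),\qquad\langle a_s,t_{s'}-t_s\rangle\leqslant-\tfrac A4\theta^2k_1^2.
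$$
If $k_1\geqslant1$, then $D\leqslant\frac{125}2\theta^2k_1^2\leqslant\frac A4\theta^2k_1^2$. If $k_1=k_0=0$, then $D=0$. If $k_1=0$ and $k_0=1$, then $q_{s'}=q_{\bar s}$. The second term then equals $-\tau\|w_s\|^2\leqslant-3\tau\theta$, and it compensates for $D\leqslant\frac{25}2\theta^2$ by \eqref{eq:theta}. \qed
\end{proof}

Below, $\Delta$ denotes the difference between a primed and an unprimed variable.

\begin{lemma}\label{lem:strong}
Let $(a,z)\in\partial\Omega(t,y)$ and $(a',z')\in\partial\Omega(t',y')$. Put $\gamma=\max\{0,\|\Delta y\|-\|\Delta t\|-5\sqrt\theta\}$. Then
$$
\langle\Delta a,\Delta t\rangle+\langle\Delta z,\Delta y\rangle\geqslant\tau\|\Delta y\|^2+\tfrac12\gamma^2.
$$
\end{lemma}

\begin{proof}
Write $u=(t,y)$, and let $\Pi$ be the projection onto $C_s$. Then
$$
\nabla\Omega_s(u')-\nabla\Omega_s(u)=\Delta u-(\Pi u'-\Pi u).
$$
The function $(t,y)\mapsto\|y\|-\|t\|$ is $\sqrt2$-Lipschitz, and by \eqref{eq:thin} it is at most $5\sqrt\theta$ at $\Pi u'-\Pi u$. Hence the displayed vector has norm at least $\gamma/\sqrt2$. Since $\Omega_s$ is convex with a $1$-Lipschitz gradient,
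$$
\Omega_s(u')-\Omega_s(u)-\langle\nabla\Omega_s(u),\Delta u\rangle\geqslant\tfrac12\|\nabla\Omega_s(u')-\nabla\Omega_s(u)\|^2\geqslant\tfrac14\gamma^2.
$$
Every subgradient of $\max_s\Omega_s$ at $u$ is a convex combination of the gradients of the functions active at $u$. So the lower bound $\gamma^2/4$ holds also for $\max_s\Omega_s$ and any of its subgradients. Add the same inequality with $u$ and $u'$ interchanged, and account for the term $\frac\tau2\|y\|^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:example}]
\emph{The operator.} For $x=(\xi,\lambda,z)\in T\oplus T\oplus H$ consider the augmented Lagrangian
$$
F(\xi;\lambda,z)=\min_{t,y}\Big\{\Omega(t,y)+\langle\lambda,\xi-t\rangle+\tfrac12\|\xi-t\|^2-\langle z,y\rangle\Big\}.
$$
The dimension is at most $5n_0^2\leqslant e^{C_1d^2}$. The expression in braces is jointly convex in $(\xi,t,y)$ and affine in $(\lambda,z)$. So $F$ is convex in $\xi$ and concave in $(\lambda,z)$. Also
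$$
F=\langle\lambda,\xi\rangle+\tfrac12\|\xi\|^2-\Psi^*(\xi+\lambda,z),
$$
where $\Psi=\Omega+\frac12\|t\|^2$ is strongly convex. Hence $F$ is continuously differentiable, and its saddle operator is
\begin{equation}\label{eq:g}
g(x)=(\xi+\lambda-t,\;t-\xi,\;y),
\end{equation}
where $u=(t,y)$ is the unique solution of $(\xi+\lambda-t,z)\in\partial\Omega(t,y)$.

\emph{Proof of \eqref{eq:modulus}.} For two points $x,x'$, Lemma~\ref{lem:strong} gives
\begin{equation}\label{eq:energy}
\|\Delta t\|^2+\tau\|\Delta y\|^2+\tfrac12\gamma^2\leqslant\langle(\Delta\xi+\Delta\lambda,\Delta z),\Delta u\rangle\leqslant\sqrt2\,\|\Delta x\|\,\|\Delta u\|.
\end{equation}
Since $\|\Delta y\|\leqslant\|\Delta t\|+\gamma+5\sqrt\theta$, it follows that
$$
\|\Delta u\|\leqslant5\sqrt\theta+2\sqrt{\|\Delta t\|^2+\gamma^2/2}\leqslant5\sqrt\theta+2\sqrt2\,\|\Delta x\|+\tfrac12\|\Delta u\|.
$$
Thus $\|\Delta u\|\leqslant4\sqrt2\,\|\Delta x\|+10\sqrt\theta$. Inequality \eqref{eq:energy} also gives $\|\Delta u\|\leqslant\sqrt2\,\|\Delta x\|/\tau$. By \eqref{eq:g}, $\|\Delta g\|\leqslant\sqrt3\,\|\Delta x\|+\sqrt2\,\|\Delta u\|$, and both bounds in \eqref{eq:modulus} follow.

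\emph{Proof of \eqref{eq:far}.} Put $x_s=(t_s,a_s,z_s)$. Then $\|x_s\|^2\leqslant2+5A^2+9\tau^2\leqslant9A^2$. By Lemma~\ref{lem:subgrad} and the identity $w_{\bar s}=-w_s$,
\begin{equation}\label{eq:values}
g(x_s)=(a_s,0,q_s),\qquad x_s-x_{\bar s}=(0,0,3\tau w_s).
\end{equation}
Let $\E$ denote the average over a uniformly random state $s$ and a uniformly random black neighbor $s'$ of it. Let $M$ be the operator of averaging over the black neighbors. By symmetry of the two neighbor relations, all vector functions $\varphi,\psi$ of the state satisfy
\begin{equation}\label{eq:black}
\E\langle\varphi_s,\psi_s-(M\psi)_s\rangle=\tfrac12\E\langle\varphi_s-\varphi_{s'},\psi_s-\psi_{s'}\rangle,
\end{equation}
\begin{equation}\label{eq:red}
\E\langle\varphi_s,w_s\rangle=\tfrac12\E\langle\varphi_s-\varphi_{\bar s},w_s\rangle.
\end{equation}

We test operators against the vectors
$$
\mu_s=x_s-(Mx)_s-(0,0,\tau w_s)=\big(t_s-(Mt)_s,\;a_s-(Ma)_s,\;-\tau(Mw)_s\big).
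$$
The second equality uses $Mq=q$. These vectors are short. Indeed, \eqref{eq:drift} gives $\|p_s-(Mp)_s\|\leqslant4\theta$. The coordinatewise inequality
$$
0\leqslant\one\otimes\one-\chi_e\otimes\chi_e\leqslant(\one-\chi_e)\otimes\one+\one\otimes(\one-\chi_e)
$$
gives the same estimate for $p_s\otimes p_s$ with the bound $8\theta$. The $m$ vertices $v(s')$ are distinct and lie on one side of the bipartite graph, so the red edges $e(s')$ are distinct. As $w_{s'}=q_s(\one-\chi_{e(s')})$, inequality \eqref{eq:drift} gives $\|(Mw)_s\|\leqslant4\theta$. Altogether,
\begin{equation}\label{eq:mu}
\|\mu_s\|\leqslant\theta\sqrt{80+128A^2+16\tau^2}\leqslant12A\theta.
\end{equation}

Put $\beta=\frac12\E\|w_s\|^2$. By \eqref{eq:w}, $\beta\geqslant\frac32\theta$. Let $h$ be monotone and $\Lambda$-Lipschitz on $B_{3A}$. Monotonicity and \eqref{eq:black} give $\E\langle h(x_s),x_s-(Mx)_s\rangle\geqslant0$. The Lipschitz condition, \eqref{eq:values} and \eqref{eq:red} give $\E\langle h(x_s),(0,0,w_s)\rangle\leqslant3\Lambda\tau\beta=\beta/3$. Therefore
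\begin{equation}\label{eq:testh}
\E\langle h(x_s),\mu_s\rangle\geqslant-\tau\beta/3.
\end{equation}

For the operator $g$, we have $\E\langle q_s,z_s-(Mz)_s\rangle=0$ by \eqref{eq:black}, and $\E\langle q_s,w_s\rangle=\beta$ by \eqref{eq:red}. Further, \eqref{eq:a}, \eqref{eq:kappa} and \eqref{eq:theta} give $\langle a_s,t_s-(Mt)_s\rangle\leqslant5A\theta^2\leqslant\tau\theta/2$. Therefore
\begin{equation}\label{eq:testg}
\E\langle g(x_s),\mu_s\rangle\leqslant\tau\theta/2-\tau\beta.
\end{equation}
Subtracting \eqref{eq:testg} from \eqref{eq:testh} and using \eqref{eq:mu}, we obtain
$$
12A\theta\,\max_s\|h(x_s)-g(x_s)\|\geqslant\frac{2\tau\beta}3-\frac{\tau\theta}2\geqslant\frac{\tau\theta}2.
$$
Hence $\max_s\|h(x_s)-g(x_s)\|\geqslant\tau/(24A)=1/(216A\Lambda)$. \qed
\end{proof}

\section{Conclusion}

For convex minimization in Euclidean space, the term $\delta$ in \eqref{eq:SVA} can always be read as an error in the gradient of a smooth convex function. For saddle point problems and monotone VI it cannot. The distance to monotone $K$-Lipschitz operators may have the order $L^2R/K$ for arbitrarily small $\delta$, which matches the error of the Yosida regularization. Thus the class of problems treated in \cite{SVA} is substantially wider than the class of smooth monotone problems with an inexact oracle.

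The dimension-free estimate is sharp up to an absolute constant. We have not determined the exact dependence on the dimension: for $K=2L$ and unrestricted $R$, the ratio $\rho_n/\delta$ is between $ce^{c\sqrt{\ln n}}/2$ and $3+\sqrt n$, and it is open whether it grows as a power of $n$.

\end{document}
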